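\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\M}{\overline{M}}
\newcommand{\xk}{\widehat{\mathbf{x}}^{\star(k)}}

\title{A Short Convergence Proof for Global-Local Metamodel Assisted\\ Two-Stage Optimization via Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage stochastic programs whose recourse cost comes from a simulator can be solved by the global-local metamodel procedure of Xie, Yi and Zheng. Their main theorem states that the reported objective value converges to the optimum with probability one. We give a short, self-contained proof. It rests on one inequality: for a response of bounded reproducing kernel norm, further simulation runs can raise the expected improvement at a point by at most a constant factor. The second-stage stopping rule therefore makes the estimate consistent at any first-stage decision that is visited infinitely often. It follows that all estimates stay bounded, and this forces every decision to be visited infinitely often. The proof allows continuous scenario distributions and covers the Monte Carlo estimate of the optimality gap.
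\end{abstract}

\section{Introduction}

In capacity planning, supply chains and power systems, some decisions must be made before the demand is known, and others can wait for it. The usual model is the two-stage stochastic program
\begin{equation}
\min_{\x\in\X}\ G(\x)\equiv c_0(\x)+\E_{\bxi}\Big[\min_{\y\in\Y(\x)}q(\x,\y,\bxi)\Big].
\label{eq:problem}
\end{equation}
When $q$ can only be evaluated by a simulator, this is a two-stage \textit{optimization via simulation (OvS)} problem. Xie, Yi and Zheng~\cite{XYZ} solve it with two layers of Gaussian process (GP) metamodels. Local ones drive an expected improvement (EI) search over $\y$, and a global one drives a random search over $\x$. Their Theorem~1 states that the reported value tends to $\min G$ with probability one (w.p.1).

A proof has to deal with three difficulties.
\begin{enumerate}
\item The second-stage searches stop early and leave an optimality gap.
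\item The procedure subtracts a random estimate of this gap. The estimate is computed after the runs for other scenarios have changed the local metamodel.
\item The visits determine the estimates, and the estimates determine the visits.
\end{enumerate}
The proof in~\cite{XYZ} uses a proposition and five lemmas, two of them imported from Sun et al.~\cite{SHH}. It aims to show that the second-stage search eventually becomes exhaustive. \textit{We show instead that the stopping rule already certifies the required accuracy.} This gives the following simplifications.
\begin{itemize}
\item One inequality for EI settles the first two difficulties together. No lower bound on the local prediction variance is needed.
\item Treating the second stage first settles the third. The first stage then needs only the Cauchy--Schwarz inequality, with no auxiliary sampling process, matrix identities or truncation of the estimates.
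\item The only limit theorems used are the strong law of large numbers and the conditional Borel--Cantelli lemma. No result of~\cite{XYZ} or~\cite{SHH} is used.
\end{itemize}

Section~\ref{sec:background} discusses earlier work, and Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:method} describes the procedure and states the results. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendices~\ref{app:prop}--\ref{app:thm}.

\section{Background}
\label{sec:background}

For two-stage programs with a known response, and for the sample average approximation (SAA), see Shapiro et al.~\cite{SDR}. For a black-box response, Buckingham et al.~\cite{BCB} prove the consistency of a knowledge-gradient method when the objective is drawn from the GP prior. Their algorithm and hypotheses differ from those considered here. We know of no proof of the present theorem other than its authors'.

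The first stage of the procedure combines the stochastic kriging of Ankenman et al.~\cite{ANS} with the sampling distribution of Sun et al.~\cite{SHH}. We keep the plan, used in~\cite{SHH} and~\cite{XYZ}, of bounding the sampling probabilities from below. Wang et al.~\cite{WHJS} use lower-bounded sampling distributions for continuous one-stage problems.

The second stage uses the EI criterion as in Jones et al.~\cite{JSW}. Stopping when EI is small was studied by Nguyen et al.~\cite{Nguyen}. The closest predecessor of our Proposition~\ref{prop:EI} is Lemma~8 of Bull~\cite{Bull}, also used in~\cite{XYZ}, which bounds the true improvement by a constant times EI. We bound the EI of every larger design in the same way, and the true improvement is a special case. This is a counterpart, for a fixed response, of the martingale arguments that Bect et al.~\cite{BBG} make under the prior. Its proof lets a Gaussian deviation outweigh the estimation error with constant probability, a device from the analysis of Thompson sampling~\cite{AG,WZWN}.

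There are also reasons other than length for avoiding the lemmas of~\cite{XYZ}. The proof of Lemma~1 there invokes Lemma~5, whose proof invokes Lemma~2, whose proof starts from Lemma~1. The proof of Proposition~1 there uses $r(x_1-x_2)\ge r(x-x_1)r(x-x_2)$, which the Gaussian correlation violates at $x=0$, $x_1=1$, $x_2=-1$. Finally, the spacing of $\Y(\x)$ does not bound the local variance at an untried point $(\y,\bxi)$ from below, because the design may contain $(\y,\bxi')$ with $\bxi'$ arbitrarily close to $\bxi$.

\section{Problem Description}
\label{sec:problem}

In~\eqref{eq:problem}, the sets $\X$ and $\Y(\x)$ are finite and nonempty, and $\bxi$ has an arbitrary distribution $F$ on a scenario set $\Xi$. One simulation run returns $q_\x(\y,\bxi)\equiv q(\x,\y,\bxi)$. Let $Q(\x,\bxi)=\min_{\y\in\Y(\x)}q_\x(\y,\bxi)$, and let $\x^\star$ minimize $G$. We write $a^+=\max(a,0)$, $\Phi$ for the standard normal distribution function, and $|\cdot|$ for the Euclidean norm of a vector.

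Each $\x$ has its own i.i.d.\ scenarios $\bxi_1,\bxi_2,\ldots\sim F$, which we regard as drawn in advance and revealed in order. Suppose that $N$ of them are in use. Let $a_j$ be the best cost found for scenario $j$, let $\delta_j=a_j-Q(\x,\bxi_j)\ge0$ be its optimality gap, and let $\widehat\delta_j\ge0$ be an estimate of the gap. The objective is estimated by
\begin{equation}
\bar G(\x)\equiv c_0(\x)+\frac1N\sum_{j=1}^N(a_j-\widehat\delta_j)
=\Big[c_0(\x)+\frac1N\sum_{j=1}^NQ(\x,\bxi_j)\Big]+\frac1N\sum_{j=1}^N\delta_j-\frac1N\sum_{j=1}^N\widehat\delta_j .
\label{eq:Gbar}
\end{equation}
Three observations shape the proof.
\begin{itemize}
\item[] \textbf{Observation (1):} The errors in~\eqref{eq:Gbar} can be controlled through the number of visits to $\x$, however those visits are scheduled.
\item[] \textbf{Observation (2):} If $\x$ is no longer visited, then $\bar G(\x)$ no longer changes, and so it stays bounded.
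\item[] \textbf{Observation (3):} Bounded estimates are enough to keep the first-stage search exploring, even if they are inaccurate.
\end{itemize}

\section{The Global-Local Procedure and Its Convergence}
\label{sec:method}

Sections~\ref{sec:local}--\ref{sec:algorithm} restate the procedure of~\cite{XYZ}. Both of its metamodels are best linear unbiased predictors. We define them by this minimizing property, since the closed forms~\cite[Eqs.~(8), (9), (19), (20)]{XYZ} will not be needed. The correlation functions $R$ and $r$ are strictly positive definite and continuous in their parameters, as is the Gaussian correlation $\exp[-\sum_i\phi_i(z_i-z_i')^2]$ with all $\phi_i>0$.

\subsection{Local Metamodel and Optimality Gap Estimation}
\label{sec:local}

Fix $\x$ and write $\z=(\y,\bxi)$. The local metamodel has covariance $\sigma^2R$ and an unknown constant mean. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $R$ on $\Y(\x)\times\Xi$, and let $R_\z=R(\z,\cdot)$. Thus $h(\z)=\langle h,R_\z\rangle$ and $|h(\z)|\le\|h\|$ for $h\in\mathcal H$. For a finite nonempty design $\cP=\{\z_i\}$, the posterior at $\z$ is normal with mean and standard deviation
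\begin{equation}
\widehat q_\cP(\z)=\sum_iw_i\,q_\x(\z_i),\qquad
s_\cP(\z)=\sigma\Big\|R_\z-\sum_iw_iR_{\z_i}\Big\|,
\label{eq:local}
\end{equation}
where the weights minimize this norm subject to $\sum_iw_i=1$. The expected improvement over a level $a$ is
\[
\EI_\cP(\z;a)=\E\big[(a-\widehat q_\cP(\z)+s_\cP(\z)Z)^+\big],\qquad Z\sim N(0,1).
\]
At a design point the minimal norm is zero, so
\begin{equation}
\EI_\cP(\z;a)=(a-q_\x(\z))^+\qquad\text{for }\z\in\cP.
\label{eq:interp}
\end{equation}
The gap is estimated from $B\ge1$ posterior sample paths $\widetilde q^{(b)}$ by
\begin{equation}
\widehat\delta_j=\frac1B\sum_{b=1}^B\ \max_{\y\in\Y(\x)}\big(a_j-\widetilde q^{(b)}(\y,\bxi_j)\big)^+ .
\label{eq:gap}
\end{equation}
The proof applies unchanged if $\widehat\delta_j$ is replaced by its exact posterior expectation.

\subsection{Global Metamodel}
\label{sec:global}

Let $\Sigma=[\tau^2r(\x,\x')]_{\x,\x'\in\X}$ be the covariance matrix of the global metamodel on all of $\X$. Let $\bar{\mathbf G}\in\mathbb R^\X$ be the vector of the estimates~\eqref{eq:Gbar}, and let $V$ be the diagonal matrix of their bootstrap variances. Both have zero entries at unvisited decisions. With $\mathbf e_\x$ the unit vector at $\x$, the prediction and its variance are
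\begin{equation}
\widehat G(\x)=\w^\top\bar{\mathbf G},\qquad
s^2(\x)=(\w-\mathbf e_\x)^\top\Sigma(\w-\mathbf e_\x)+\w^\top V\w .
\label{eq:global}
\end{equation}
Here $\w$ minimizes the variance among the vectors that sum to one and vanish at unvisited decisions. As in~\cite[proof of Lemma~1]{XYZ}, which follows~\cite{SHH}, the variance at a visited decision is replaced by $\max\{s^2(\x),\sigma_{\min}^2\}$ for a fixed $\sigma_{\min}>0$. Section~\ref{sec:example} explains the role of this floor.

\subsection{The Two-Stage OvS Procedure}
\label{sec:algorithm}

Fix $n_0\ge1$, $\alpha_0>0$ and $g>1$. The $t$-th visit to a decision uses $N_t=\lceil n_0g^{t-1}\rceil$ scenarios and the threshold $\alpha_t=\alpha_0g^{-(t-1)/2}$. We need only that $N_t\to\infty$ and $\sum_t\alpha_t<\infty$.

\medskip\noindent\textbf{Algorithm 1} (Xie, Yi and Zheng~\cite{XYZ}).
\begin{description}
\item[Step (1).] Choose a simulation budget $C$ and a nonempty set $D^{(1)}\subseteq\X$. Put $k=1$.
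\item[Step (2).] Visit each $\x\in D^{(k)}$. The $t$-th visit to $\x$ proceeds as follows.

(2.1) If $t=1$, simulate an initial local design $\cP$. Otherwise keep the existing design and values $a_j$. For each new scenario $j\le N_t$, let $a_j$ be the cost at a minimizer of $\widehat q_\cP(\cdot,\bxi_j)$. Make all $N_t$ scenarios active.

(2.2) An active scenario $j$ is retired when it is found to satisfy
\begin{equation}
\max_{\y\in\Y(\x)}\EI_\cP\big((\y,\bxi_j);a_j\big)\le\alpha_t|a_j| .
\label{eq:stop}
\end{equation}
For an active scenario that violates~\eqref{eq:stop}, simulate at a maximizing $(\y,\bxi_j)$, add this point to $\cP$, and replace $a_j$ by the output if that is smaller. Continue, in any order, until no scenario is active.
\item[Step (3).] For each $\x\in D^{(k)}$, compute~\eqref{eq:gap} from the current local design and update $\bar G(\x)$ and $V_{\x\x}$. Let $\xk$ minimize $\bar G$ over the visited decisions. If the budget is spent, report $\xk$. Otherwise form $D^{(k+1)}$ by a fixed positive number of draws from
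\begin{equation}
f^{(k+1)}(\x)=\frac{p(\x)}{\sum_{\x'\in\X}p(\x')},\qquad
p(\x)=\Phi\bigg(\frac{\bar G(\xk)-\widehat G(\x)}{s(\x)}\bigg),
\label{eq:sampling}
\end{equation}
increase $k$ by one, and go to Step (2).
\end{description}
Every visit ends after finitely many runs. Indeed, by~\eqref{eq:interp}, a point simulated for scenario $j$ in Step~(2.2) has zero EI for that scenario from then on.

\subsection{Convergence of the Two-Stage OvS Procedure}
\label{sec:convergence}

The four assumptions of~\cite{XYZ} are the following.
\begin{enumerate}
\item The cost $c_0+q$ is bounded, and each $q_\x$ satisfies $\|q_\x\|\le\M$ in the RKHS of the correlation function used by its local metamodel.
\item The sets $\X$ and $\Y(\x)$ are finite.
\item The GP variances $\sigma^2$ and $\tau^2$ are positive.
\item The maximum likelihood estimates that are plugged in for $\sigma^2$, $\tau^2$ and the correlation parameters are consistent, that is, they converge to these values w.p.1.
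\end{enumerate}
For the local estimates, we need Assumption~4 only at decisions that are visited infinitely often.

Assumption~1 is stated in~\cite{XYZ} without specifying the correlation parameter. We take it to be the parameter in use, as the application of Bull's lemma in~\cite{XYZ} requires, and we need the bound only in late iterations. If $\Xi$ is finite, this follows by continuity from a bound at the limiting parameter, after enlarging $\M$. If $\Xi$ is infinite it need not follow, and we make no claim under a bound at the limit alone.

Assumptions~3 and~4 enter only through the following condition, which is derived from Assumptions~1--4 in Appendix~\ref{app:thm}.

\medskip\noindent\textbf{Condition (S).} \textit{W.p.1 there is a $\gamma>0$, possibly random, such that in all sufficiently late iterations: (i) the fitted matrix $\Sigma$ has no eigenvalue below $\gamma^2$; and (ii) the fitted local parameters stay fixed during each visit, and the fitted $\sigma$ is at least $\gamma$.}

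\medskip
The extra generality is useful, because under Assumption~1 the exact maximum likelihood estimate of $\sigma^2$ tends to zero as the design grows~\cite{Bull}, so Assumption~4 is restrictive. Condition~(S) also holds for known parameters, and for any estimates that are kept in a compact set of admissible values and refreshed between visits.

We begin with the inequality for EI. It says that a stopping test, once passed, remains valid up to a constant factor whatever is simulated later.

\begin{proposition}
\label{prop:EI}
Fix $\sigma>0$ and $R$, and suppose that $\|q_\x\|\le\M$. For all designs $\cP\subseteq\cP'$, points $\z$ and levels $a$,
\[
\Phi(-\M/\sigma)\,\EI_{\cP'}(\z;a)\le\EI_\cP(\z;a).
\]
\end{proposition}

One choice of $\cP'$ bounds the true gap, and another bounds its estimate. This yields consistency without any information about the first-stage search.

\begin{lemma}
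\label{lem:consistent}
Let Assumptions~1--2 and Condition~(S) hold. Then, w.p.1, $\bar G(\x)\to G(\x)$ as $k\to\infty$ for every $\x$ that Algorithm~1 visits infinitely often.
\end{lemma}

By Lemma~\ref{lem:consistent} and Observation~(2), all the estimates are bounded along almost every run. This keeps the probabilities~\eqref{eq:sampling} away from zero.

\begin{lemma}
\label{lem:visit}
Let Assumptions~1--2 and Condition~(S) hold. Then, w.p.1, Algorithm~1 visits every $\x\in\X$ infinitely often.
\end{lemma}

Together the two lemmas give Theorem~1 of~\cite{XYZ}.

\begin{theorem}
\label{thm:main}
Let Algorithm~1 be applied to~\eqref{eq:problem} under Assumptions~1--4 or, more generally, under Assumptions~1--2 and Condition~(S). Then
\[
\bar G(\xk)\to G(\x^\star)\qquad\text{w.p.1}
\]
as $k\to\infty$ or as $C\to\infty$. Moreover, w.p.1, $\xk$ minimizes $G$ for all large $k$.
\end{theorem}

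\section{An Example on the Variance Floor}
\label{sec:example}

The floor $\sigma_{\min}$ appears in~\cite{XYZ} only inside a proof, but it has to be counted as part of the procedure. Let $\X=\{0,1\}$ and $c_0=0$, let there be a single second-stage decision, and let $\xi$ be uniform on $\{0,1\}$. Put $q_0=1+6\xi$ and $q_1=5+\xi$, so that $G(0)=4<G(1)$. Fix the GP parameters, take $D^{(1)}=\X$, and include both values of $\xi$ in each local design, so that all gap estimates vanish.

With probability $2^{-n_0}$, the first $n_0$ scenarios at $x=0$ all equal $1$. Then $\bar G(0)=7$ and $V_{00}=0$. Without the floor, $s(0)=0$ and $\widehat G(0)=7>\bar G(1)$. Hence $p(0)=0$ at every iteration, and the reported value never falls below $5$.

A zero bootstrap variance is the only obstacle. If a decision $\x$ has a last visit and is left with $V_{\x\x}=v>0$, then~\eqref{eq:global} gives
\[
s^2(\x)\ge\gamma^2(1-w_\x)^2+vw_\x^2\ge\tfrac12\min(\gamma^2,v)
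\]
in late iterations. This bound can take the place of the floor at $\x$ in the proof of Lemma~\ref{lem:visit}.

\section{Conclusion}
\label{sec:conclusion}

The convergence of the global-local procedure comes down to two elementary estimates. A small EI stays small when the design grows, which controls both the optimality gap and its estimate. Bounded first-stage estimates keep every sampling probability away from zero. The first estimate does not depend on how first-stage decisions are chosen, so the theorem extends to any first-stage rule that visits every decision infinitely often.

\appendix

\section{Nomenclature}
\begin{tabular}{@{}ll}
$a_j,\ \delta_j,\ \widehat\delta_j$ & best cost found, optimality gap and gap estimate for scenario $j$\\
$N_t,\ \alpha_t$ & number of scenarios and EI threshold at the $t$-th visit\\
$\cP,\ \widehat q_\cP,\ s_\cP$ & local design, prediction and standard deviation\\
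$\bar G,\ \widehat G,\ s$ & gap-adjusted SAA estimate, global prediction and standard deviation\\
$D^{(k)},\ f^{(k)}$ & decisions visited in iteration $k$ and their sampling distribution\\
$\M,\ \gamma,\ \sigma_{\min}$ & norm bound, constant of Condition (S) and floor on $s$ at visited decisions
\end{tabular}

\section{Proof of Proposition~\ref{prop:EI}}
\label{app:prop}

\begin{proof}
Let $h$ and $h'$ be the minimizing residuals $R_\z-\sum_iw_iR_{\z_i}$ in~\eqref{eq:local} for $\cP$ and $\cP'$. Since $\cP\subseteq\cP'$, the vector $h'$ is the shortest one in an affine set that contains $h$. Hence $h-h'\perp h'$. With $\rho=\sigma\|h-h'\|$, we obtain
\[
s_\cP^2(\z)=\rho^2+s_{\cP'}^2(\z),\qquad
\widehat q_\cP(\z)-\widehat q_{\cP'}(\z)=\langle q_\x,h'-h\rangle\le\rho\M/\sigma .
\]
Let $Z_1,Z_2$ be independent standard normal variables. Keeping only the event $Z_1\ge\M/\sigma$ gives
\begin{align*}
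\EI_\cP(\z;a)&=\E\big[(a-\widehat q_\cP(\z)+\rho Z_1+s_{\cP'}(\z)Z_2)^+\big]\\
&\ge\Pr\{Z_1\ge\M/\sigma\}\ \E\big[(a-\widehat q_{\cP'}(\z)+s_{\cP'}(\z)Z_2)^+\big]
=\Phi(-\M/\sigma)\,\EI_{\cP'}(\z;a).\qedhere
\end{align*}
\end{proof}

\section{Proof of Lemmas~\ref{lem:consistent} and~\ref{lem:visit}}
\label{app:lemmas}

We use L\'evy's conditional Borel--Cantelli lemma~\cite[Theorem~12.15]{Williams}: \textit{if $(\F_k)$ is a filtration and $E_k\in\F_{k+1}$, then w.p.1 infinitely many $E_k$ occur if and only if $\sum_k\Pr\{E_k\mid\F_k\}=\infty$.} The series is tested path by path, so the constants used to bound it may depend on the whole run.

\begin{proof}[Proof of Lemma~\ref{lem:consistent}]
Fix $\x$ and consider its $t$-th visit, in an iteration $k$ late enough for Condition~(S) to apply. Let $\cP_j$ be the design at the moment when scenario $j$ is retired. The value $a_j$ does not change for the rest of the visit, and $|a_j|\le\M$. By~\eqref{eq:stop} and Proposition~\ref{prop:EI},
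\begin{equation}
\EI_{\cP'}\big((\y,\bxi_j);a_j\big)\le\varepsilon_t\equiv\frac{\M\alpha_t}{\Phi(-\M/\gamma)}
\qquad\text{for all }\y\in\Y(\x)\text{ and all designs }\cP'\supseteq\cP_j .
\label{eq:certificate}
\end{equation}

First take $\cP'=\cP_j\cup\{(\y,\bxi_j)\}$ with $\y$ optimal for $\bxi_j$. By~\eqref{eq:interp}, $0\le\delta_j\le\varepsilon_t$ for every $j\le N_t$.

Next take $\cP'$ to be the design at the end of the visit, and let $\F_k$ be the history through Step~(2) of iteration $k$. Bounding the maximum in~\eqref{eq:gap} by a sum, we get $\E[\widehat\delta_j\mid\F_k]\le|\Y(\x)|\,\varepsilon_t$ from~\eqref{eq:certificate}. For $\nu>0$, let $E_k$ be the event that $\x$ is visited in iteration $k$ and the resulting average of the $\widehat\delta_j$ exceeds $\nu$. By Markov's inequality, $\Pr\{E_k\mid\F_k\}$ is at most $|\Y(\x)|\,\varepsilon_t/\nu$ at a late $t$-th visit, and it is zero when $\x$ is not visited. Since $\sum_t\varepsilon_t<\infty$, w.p.1 only finitely many $E_k$ occur, for every rational $\nu>0$.

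Thus, if $\x$ is visited infinitely often, the last two averages in~\eqref{eq:Gbar} tend to zero. The bracket tends to $G(\x)$ by the strong law of large numbers, because $Q$ is bounded and $N_t\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:visit}]
Each coordinate of $\bar{\mathbf G}$ either converges, by Lemma~\ref{lem:consistent}, or is eventually constant. So w.p.1 there is an $A<\infty$ with $|\bar{\mathbf G}|\le A$ in all iterations. We may assume that $\gamma\le\sigma_{\min}$.

Fix $\x$ and a late iteration $k$, and put $\bu=\w-\mathbf e_\x$. By~\eqref{eq:global} and Condition~(S), $s(\x)\ge\gamma|\bu|$. We also have $s(\x)\ge\gamma$: for a visited $\x$ this is the floor, and for an unvisited $\x$ it holds because $u_\x=-1$. By the Cauchy--Schwarz inequality,
\[
\widehat G(\x)-\bar G(\xk)=(\bu+\mathbf e_\x)^\top\bar{\mathbf G}-\bar G(\xk)\le A|\bu|+2A\le\frac{3A}{\gamma}\,s(\x).
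\]
Hence $f^{(k+1)}(\x)\ge\Phi(-3A/\gamma)/|\X|$ for all large $k$, and so $\sum_kf^{(k+1)}(\x)=\infty$ w.p.1. Given the history just before $D^{(k+1)}$ is drawn, the event $\x\in D^{(k+1)}$ has probability at least $f^{(k+1)}(\x)$. By L\'evy's lemma, it occurs infinitely often w.p.1.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

\begin{proof}
Suppose that Assumptions~1--2 and Condition~(S) hold. By Lemmas~\ref{lem:consistent} and~\ref{lem:visit}, w.p.1 every decision is eventually visited and $\bar G(\x)\to G(\x)$ for all $\x$ in the finite set $\X$. Therefore $\bar G(\xk)=\min_\X\bar G$ for large $k$, this minimum tends to $G(\x^\star)$, and no suboptimal decision attains it for large $k$. Each iteration uses finitely many runs, so the iteration at which the budget is spent tends to infinity with $C$.

It remains to derive Condition~(S) from Assumptions~1--4. The fitted $\Sigma$ converges to a positive definite matrix, which gives~(i). Late iterations involve only decisions that are visited infinitely often, and at each of these the estimate $\widehat\sigma$ has a positive limit. This gives~(ii) if the local parameters are refitted only between visits.

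Refitting during visits is covered by an observation of Bull~\cite[Corollary~1]{Bull}. A maximum likelihood fit on a design $\cP$, with outputs $\mathbf q$ and fitted correlation matrix $\mathbf R$, satisfies
\[
|\cP|\,\widehat\sigma^2=\min_\beta\,(\mathbf q-\beta\mathbf 1)^\top\mathbf R^{-1}(\mathbf q-\beta\mathbf 1)\le\mathbf q^\top\mathbf R^{-1}\mathbf q\le\M^2,
\]
because $\mathbf q^\top\mathbf R^{-1}\mathbf q$ is the squared norm of the projection of $q_\x$ onto the span of $\{R_\z:\z\in\cP\}$. Since $\widehat\sigma$ has a positive limit, the nested designs used for fitting have bounded size. All late fits therefore use the same data and return the same parameters, and (ii) holds again.
\end{proof}

\end{document}
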